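\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\loss}{\mathcal{L}^{\alpha}_{\text{GR2R-MSE}}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\section*{Generalized Recorrupted-to-Recorrupted:\\ A Short Proof from a Single Marginal}
\end{center}

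\begin{abstract}
Generalized Recorrupted-to-Recorrupted (GR2R), due to Monroy, Bacca and Tachella, trains a denoiser by splitting one noisy image into an input and a target. Its main theorem says that, for noise in a natural exponential family, the two parts are independent and the resulting loss is unbiased for the supervised loss up to a constant. The usual proof builds the joint distribution of the parts, shows that their weighted sum is sufficient, and then needs a conditional distribution to be computed for each noise model. We give a simpler proof, in which only the distribution of the input is ever checked. A one-line change of parameter then yields both the distribution of the target and its independence from the input. The proof covers the general theorem and the Gaussian, Poisson, Gamma and Binomial samplers, without the factorization theorem, Bayes' rule or a Jacobian. We also show that it applies to every family and splitting ratio for which the theorem is true.
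\end{abstract}

\section{Introduction}

Clean reference images are rarely available in low-photon microscopy, radar or medical imaging, so denoisers for these applications often have to be learned from noisy data~\cite{tachella2026}. One way to do this is to add randomness to a measurement $\y$ of an image $\x$ so as to obtain two independent measurements $\y_1$ and $\y_2$, and to train a network to predict the second from the first. Recorrupted-to-Recorrupted (R2R)~\cite{pang2021} does so for Gaussian noise, and a Poisson version appears in~\cite{oliveira2022}. The main theorem of Monroy, Bacca and Tachella~\cite[Theorem~1]{monroy2024} treats natural exponential families (NEF), with explicit samplers for four noise models.

The established argument has two parts. The first starts from an independent pair and uses sufficiency to show that the pair can be resampled from its weighted sum without knowing $\x$. The second identifies this resampling rule with the sampler used in practice, through a separate computation with a joint distribution for each noise model. In~\cite{monroy2024}, the second part is left to the reader.

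This paper starts from the sampler instead. We show that if a rule that does not use $\x$ gives $\y_1$ the right distribution for every $\x$, then the remainder $\y_2$ is automatically independent of $\y_1$ and has the right distribution too. The proof is a chain of three equalities. Each of the four samplers is then justified by an elementary fact about one scalar variable, and the general case takes one more line of calculation.

\section{Related Work}

\paragraph{Noise2Noise.} If $\y_1$ and $\y_2$ are independent given $\x$ and the target $\y_2$ has mean $\x$, then $\|f(\y_1)-\y_2\|_2^2$ and $\|f(\y_1)-\x\|_2^2$ differ in expectation by a constant~\cite{lehtinen2018}. We use this observation unchanged as our last step. The substance of the GR2R theorem lies in producing such a pair from one measurement.

\paragraph{Data Thinning and Sufficiency.} The split itself goes back to Joe~\cite{joe1996} and J{\o}rgensen and Song~\cite{jorgensen1998}. Neufeld et al.~\cite{neufeld2024} developed it as data thinning, and their Table~2 contains the four samplers up to scaling. The simplest general treatment we know is that of Dharamshi et al.~\cite[Theorem~2 and Corollary~1]{dharamshi2025}. For each $\x$, one takes independent $\bu$ and $\bv$ from exponential families with a common natural parameter and base densities $g_1$ and $g_2$. One checks that $\bu+\bv$ is distributed as $\y$ and that it is sufficient. The sampler is then
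\begin{equation}\label{eq:bayes}
p(\bu\,|\,\bu+\bv=\y)=\frac{g_1(\bu)\,g_2(\y-\bu)}{(g_1*g_2)(\y)},
\end{equation}
which must be evaluated model by model. The proof in~\cite{monroy2024} follows this route, as does the recent treatment of Tweedie noise in~\cite{hu2026}. We use the same samplers, but we neither derive nor evaluate~\eqref{eq:bayes}.

\paragraph{Noisier Measurements and Comparison of Experiments.} Noisier2Noise~\cite{moran2020} trains on a noisier copy of the measurement, which is the object our proof starts from. In statistics, the possibility of simulating one exponential family from another is classically tied to one base measure being a convolution factor of the other. To our recollection this is due to Ehm and M\"uller~\cite{ehm1983} and to Janssen; see~\cite{torgersen1991}. Our two propositions are close relatives of that principle, which we do not claim as new and do not invoke. Our contribution is the direct argument of Proposition~\ref{prop:marginal} and its use in place of the joint and conditional computations above.

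\section{Generalized R2R from a Single Marginal}

We consider measurements $\y\in\R^n$ with mean $\x$ and distribution
\begin{equation}\label{eq:nef}
p(d\y|\x)=\exp\big(\bth^\top\y-\kappa(\bth)\big)\,h(d\y),\qquad \bth=\eta(\x),
\end{equation}
where $h$ is a measure on $\R^n$ and $\kappa(\bth)=\log\int e^{\bth^\top\y}h(d\y)$. In the notation of~\cite{monroy2024}, $\phi(\x)=\kappa(\eta(\x))$. The measure $h$ may be discrete, continuous or mixed, and the pixels need not be independent. As usual, $\bth$ ranges over the interior $\Theta\neq\emptyset$ of the convex set where $\kappa$ is finite (Appendix~\ref{app:info} adds boundary values). Shifting $\bth$ and absorbing a factor into $h$, we assume that $\zero\in\Theta$ and $\kappa(\zero)=0$, so that $h$ is a member of the family. We write $\E_{\bth}$ for expectation at parameter $\bth$. The moment generating function (MGF) of $\y$ is
\begin{equation}\label{eq:mgf}
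m_{\bth}(\bs)=\E_{\bth}\,e^{\bs^\top\y}=e^{\kappa(\bth+\bs)-\kappa(\bth)},\qquad \bth+\bs\in\Theta .
\end{equation}

Fix $\alpha\in(0,1)$ and put $\beta=1-\alpha$. A \emph{recorruption} draws $\y_1$ from a probability kernel $q(\cdot|\y)$ that does not involve $\x$, and defines $\y_2$ by
\begin{equation}\label{eq:split}
\y=\beta\y_1+\alpha\y_2 .
\end{equation}
Table~\ref{tab:nef} lists the recorruptions of~\cite{monroy2024}. The training loss is
\[
\loss(\y;f)=\E_{\y_1,\y_2|\y}\|f(\y_1)-\y_2\|_2^2 .
\]

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{c|c|c|c|c}
\toprule
\textbf{Model} & \textbf{Gaussian} & \textbf{Poisson} & \textbf{Gamma} & \textbf{Binomial}\\
 & $y\sim\mathcal N(x,\sigma^2)$ & $y=\gamma z,\ z\sim\mathcal P(x/\gamma)$ & $y\sim\mathcal G(\ell,\ell/x)$ & $y=z/\ell,\ z\sim\mathrm{Bin}(\ell,x)$\\
 & $x\in\R$ & $x>0$ & $x>0$ & $0<x<1$\\ \midrule
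$\eta(x)$ & $x/\sigma^2$ & $(\log x)/\gamma$ & $-\ell/x$ & $\ell\log\frac{x}{1-x}$\\
$m_\theta(s)$ & $e^{sx+\sigma^2s^2/2}$ & $e^{x(e^{\gamma s}-1)/\gamma}$ & $(1-sx/\ell)^{-\ell}$ & $(1-x+xe^{s/\ell})^{\ell}$\\ \midrule
$\omega$ & $\mathcal N(0,\sigma^2)$ & $\mathrm{Bin}(z,\alpha)$ & $\mathrm{Beta}(\alpha\ell,\beta\ell)$ & $\mathrm{HypGeo}(\ell,\alpha\ell,z)$\\
$\beta y_1$ & $\beta y+\sqrt{\alpha\beta}\,\omega$ & $\gamma(z-\omega)$ & $y(1-\omega)$ & $(z-\omega)/\ell$\\ \midrule
Law of $\beta y_1$ & $\mathcal N(\beta x,\beta\sigma^2)$ & $\gamma\,\mathcal P(\beta x/\gamma)$ & $\mathcal G(\beta\ell,\ell/x)$ & $\mathrm{Bin}(\beta\ell,x)/\ell$\\
\bottomrule
\end{tabular}
\caption{\textbf{The four recorruptions.} Noise and recorruption act independently on each pixel, and the row for $\omega$ gives its law given $y$. Gamma laws are in shape--rate form, $\eta$ is given up to a shift, and the Binomial sampler requires $\alpha\ell$ to be an integer. Only the last row needs to be verified: its MGF is $m_\theta(s)^\beta$.}
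\label{tab:nef}
\end{table}

\subsection{The Input Determines the Target}

Reducing the exposure or the number of looks by a factor $\beta$ raises the MGF of the accumulated signal to the power $\beta$. This is the only property that we ask of a recorruption.

\begin{proposition}\label{prop:marginal}
Suppose that a recorruption satisfies
\begin{equation}\label{eq:marginal}
\E_{\bth}\,e^{\beta\bs^\top\y_1}=m_{\bth}(\bs)^{\beta}\qquad\text{whenever }\bth,\ \bth+\bs\in\Theta .
\end{equation}
Then
\begin{equation}\label{eq:joint}
\E_{\bth}\,e^{\beta\bs^\top\y_1+\alpha\bt^\top\y_2}=m_{\bth}(\bs)^{\beta}\,m_{\bth}(\bt)^{\alpha}\qquad\text{whenever }\bth,\ \bth+\bs,\ \bth+\bt\in\Theta .
\end{equation}
\end{proposition}

The reason is that weighting by $e^{\bt^\top\y}$ only replaces the clean image by another one, and the recorruption is the same for both. A joint statement about $(\y_1,\y_2)$ for one image is therefore a statement about $\y_1$ alone for another image. Appendix~\ref{app:proofs} gives the calculation.

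\subsection{Main Theorem}

Call $\alpha\in(0,1)$ \emph{admissible} if $e^{\beta\kappa}$ and $e^{\alpha\kappa}$ are, on $\Theta$, MGFs of probability distributions. The proof in~\cite{monroy2024} assumes this implicitly, when it takes the inverse Laplace transforms of these two functions as base measures.

\begin{theorem}[GR2R theorem~\cite{monroy2024}]\label{thm:main}
For every NEF~\eqref{eq:nef} and every admissible $\alpha$, there is a recorruption $\y=(1-\alpha)\y_1+\alpha\y_2$ with the following properties for every $\x$.
\begin{enumerate}
\item[(i)] The conditional distributions of $\y_1$ and $\y_2$ given $\y$ do not depend on $\x$.
\item[(ii)] Given $\x$, the variables $\y_1$ and $\y_2$ are independent and follow the NEFs
\[
p_1(d\y_1|\x)=e^{(1-\alpha)(\y_1^\top\eta(\x)-\phi(\x))}h_1(d\y_1),\qquad
p_2(d\y_2|\x)=e^{\alpha(\y_2^\top\eta(\x)-\phi(\x))}h_2(d\y_2),
\]
where $h_1$ and $h_2$ do not depend on $\x$.
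\item[(iii)] Their means and covariance matrices are
\[
\E\{\y_1|\x\}=\E\{\y_2|\x\}=\x,\qquad
\V\{\y_1|\x\}=\frac{\V\{\y|\x\}}{1-\alpha},\qquad
\V\{\y_2|\x\}=\frac{\V\{\y|\x\}}{\alpha}.
\]
\item[(iv)] For every measurable $f:\R^n\to\R^n$, as an identity in $[0,\infty]$,
\[
\E_{\y|\x}\,\loss(\y;f)=\E_{\y_1|\x}\|f(\y_1)-\x\|_2^2+\frac1\alpha\tr\V\{\y|\x\}.
\]
\end{enumerate}
For the models of Table~\ref{tab:nef}, every $\alpha\in(0,1)$ is admissible (provided $\alpha\ell$ is an integer in the Binomial case), and the recorruptions in the table satisfy (i)--(iv).
\end{theorem}

The proof, in Appendix~\ref{app:proofs}, checks~\eqref{eq:marginal} and reads the conclusions off~\eqref{eq:joint}.

\paragraph{Relation to the Original Statement.} Theorem~\ref{thm:main} differs from the printed statement in~\cite{monroy2024} in three respects, all of them necessary. The constant in (iv) is missing from that statement, although it appears in its proof; the choice $f\equiv\x$ shows that it cannot be dropped. The endpoints $\alpha=0$ and $\alpha=1$ are excluded, since (iii) would divide by zero. Finally, admissibility is made explicit, and the next result shows that no valid case is lost.

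\begin{proposition}\label{prop:sharp}
Let $\alpha\in(0,1)$. If some recorruption makes $\y_1$ and $\y_2$ independent with $\E_{\bth}\y_1=\E_{\bth}\y$ for all $\bth\in\Theta$, then $\alpha$ is admissible.
\end{proposition}

For example, Bernoulli noise has no admissible $\alpha$, because a sum of two independent nonconstant variables has at least three points in its support (see also~\cite{dharamshi2025}). Proposition~\ref{prop:sharp} is not used in the proof of Theorem~\ref{thm:main}.

\paragraph{Comparison with the Sufficiency Argument.} Both arguments use the fact that an MGF determines a distribution and its moments. In the sufficiency argument, this fact turns admissibility into $g_1*g_2=h$ and gives (iii). Here it also gives independence, so nothing has to be proved about sufficiency. The largest saving is in the four explicit models, where we need no convolution formula, no joint or conditional density, and no calculation involving $\y_2$. In the Gamma case, for instance, the two-dimensional change of variables behind Beta--Gamma independence is replaced by the product of two moments. For an unspecified NEF a sampler must still be constructed. We take the classical one~\cite{joe1996,jorgensen1998}, but define it at the single parameter $\bth=\zero$, so that it is free of $\x$ by definition.

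\section{Extension to General Inverse Problems}

The proof refers to the image only through $\bth$. If the measurements follow an NEF with mean $\A\x$, we can therefore apply (iv) to the function $\A f$ and obtain
\[
\E_{\y_1,\y_2|\x}\|\A f(\y_1)-\y_2\|_2^2=\E_{\y_1|\x}\|\A(f(\y_1)-\x)\|_2^2+\frac1\alpha\tr\V\{\y|\x\}.
\]
This is the measurement consistency identity of~\cite[Section~5]{monroy2024}, with its constant.

\section{Conclusions}

We have proved the GR2R theorem, including its four samplers, for all families and splitting ratios for which it holds. The proof reduces the theorem to the distribution of the network input. The same reduction applies to any new sampler for an NEF: once it is known to simulate the lower exposure in~\eqref{eq:marginal}, its remainder is an independent and unbiased target.

\appendix

\section{Proofs}\label{app:proofs}

We use two textbook facts. First, an MGF that is finite near $\zero$ determines the distribution through its values there. It can be differentiated under the expectation in the interior of its domain, so the gradient and Hessian of its logarithm at $\zero$ are the mean and covariance. Second, one random vector has a conditional distribution given another.

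\subsection*{Proof of Proposition 1}

\begin{proof}
By~\eqref{eq:nef}, multiplying the law of $\y$ at $\bth$ by $e^{\bt^\top\y}$ gives $m_{\bth}(\bt)$ times its law at $\bth+\bt$, and the kernel $q$ is the same at both parameters. Since $\alpha\y_2=\y-\beta\y_1$,
\begin{align*}
\E_{\bth}\,e^{\beta\bs^\top\y_1+\alpha\bt^\top\y_2}
&=\E_{\bth}\big\{e^{\bt^\top\y}\,e^{\beta(\bs-\bt)^\top\y_1}\big\}\\
&=m_{\bth}(\bt)\;\E_{\bth+\bt}\,e^{\beta(\bs-\bt)^\top\y_1}
=m_{\bth}(\bt)\left(\frac{m_{\bth}(\bs)}{m_{\bth}(\bt)}\right)^{\beta}.
\end{align*}
The last step is~\eqref{eq:marginal} at $\bth+\bt$, as $m_{\bth+\bt}(\bs-\bt)=m_{\bth}(\bs)/m_{\bth}(\bt)$ by~\eqref{eq:mgf}.
\end{proof}

\subsection*{Proof of Theorem 1}

\begin{proof}
We first verify~\eqref{eq:marginal}. For the models of Table~\ref{tab:nef}, both sides factor over the pixels, so it is enough to establish the last row of the table.

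\smallskip\noindent\textbf{Gaussian case.} The variable $\beta y+\sqrt{\alpha\beta}\,\omega$ is Gaussian, with mean $\beta x$ and variance $(\beta^2+\alpha\beta)\sigma^2=\beta\sigma^2$.

\smallskip\noindent\textbf{Poisson case.} Given $z$, the count $z-\omega$ is $\mathrm{Bin}(z,\beta)$. Hence $\E\,r^{z-\omega}=\E(\alpha+\beta r)^z=e^{(r-1)\beta x/\gamma}$ for $r>0$, which is the generating function of $\mathcal P(\beta x/\gamma)$.

\smallskip\noindent\textbf{Gamma case.} With $(a)_k=a(a+1)\cdots(a+k-1)$, the $k$th moment of $y(1-\omega)$ is
\[
\E\,y^k\cdot\E(1-\omega)^k=(x/\ell)^k(\ell)_k\cdot\frac{(\beta\ell)_k}{(\ell)_k}=(x/\ell)^k(\beta\ell)_k .
\]
These are the moments of $\mathcal G(\beta\ell,\ell/x)$. The two MGFs thus agree for $|s|<\ell/x$, and so do the laws.

\smallskip\noindent\textbf{Binomial case.} Let $z$ count the successes in $\ell$ independent trials. The hypergeometric variable $\omega$ counts the successes in a uniformly random set of $\alpha\ell$ trials, chosen independently of the outcomes. So $z-\omega$ counts the successes in the other $\beta\ell$ trials, and is $\mathrm{Bin}(\beta\ell,x)$.

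\smallskip\noindent\textbf{General case.} For admissible $\alpha$, take independent $\bu$ and $\bv$ with MGFs $e^{\beta\kappa}$ and $e^{\alpha\kappa}$. Their sum has MGF $e^{\kappa}$, hence law $h$. Let $q$ be the conditional distribution of $\bu/\beta$ given $\bu+\bv$. By~\eqref{eq:nef},
\[
\E_{\bth}\,e^{\beta\bs^\top\y_1}
=\E\big\{e^{\bth^\top(\bu+\bv)-\kappa(\bth)}\,e^{\bs^\top\bu}\big\}
=e^{\beta\kappa(\bth+\bs)+\alpha\kappa(\bth)-\kappa(\bth)}
=m_{\bth}(\bs)^\beta .
\]

\smallskip\noindent\textbf{Conclusions.} In all five cases (i) holds by construction, and Proposition~\ref{prop:marginal} gives~\eqref{eq:joint}. The joint MGF of $\beta\y_1$ and $\alpha\y_2$ thus factors near $\zero$, so they are independent, with MGFs $m_{\bth}^\beta$ and $m_{\bth}^\alpha$. Taking $\bth=\zero$ shows that the ratios $\alpha$ in Table~\ref{tab:nef} are admissible.

Let $h_1$ be the law of $\y_1$ at $\bth=\zero$. The integral of $e^{\beta\bs^\top\y_1}$ against $e^{\beta(\bth^\top\y_1-\kappa(\bth))}h_1(d\y_1)$ equals $e^{\beta\kappa(\bth+\bs)-\beta\kappa(\bth)}=m_{\bth}(\bs)^\beta$, so this measure is the law of $\y_1$ at $\bth$. Since the log-MGF of $\beta\y_1$ is $\beta$ times that of $\y$, we also have $\beta\,\E\{\y_1|\x\}=\beta\x$ and $\beta^2\,\V\{\y_1|\x\}=\beta\,\V\{\y|\x\}$. The same holds for $\y_2$ with $\alpha$ in place of $\beta$, which proves (ii) and (iii).

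Finally, (iii) gives $\E_{\y_2|\x}\|\bc-\y_2\|_2^2=\|\bc-\x\|_2^2+\frac1\alpha\tr\V\{\y|\x\}$ for every fixed $\bc\in\R^n$. By independence we may put $\bc=f(\y_1)$ and average over $\y_1$, which proves (iv).
\end{proof}

\subsection*{Proof of Proposition 2}

\begin{proof}
Let $\kappa_1$ and $\kappa_2$ be the log-MGFs of $\beta\y_1$ and $\alpha\y_2$ at parameter $\zero$. Independence gives $\kappa_1+\kappa_2=\kappa$, so both are finite on $\Theta$. Using~\eqref{eq:nef}, \eqref{eq:split} and independence again,
\[
\beta\nabla\kappa(\bth)=\E_{\bth}\{\beta\y_1\}
=e^{\kappa_2(\bth)-\kappa(\bth)}\,\E_{\zero}\big\{\beta\y_1e^{\beta\bth^\top\y_1}\big\}
=\nabla\kappa_1(\bth).
\]
Since $\Theta$ is convex and $\kappa_1(\zero)=\kappa(\zero)=0$, it follows that $\kappa_1=\beta\kappa$ and $\kappa_2=\alpha\kappa$ on $\Theta$.
\end{proof}

\section{Additional Information}\label{app:info}

\paragraph{Degenerate pixels.} If $x_i=0$ in the Poisson model, or $x_i\in\{0,1\}$ in the Binomial model, then Table~\ref{tab:nef} gives $y_i=y_{1,i}=y_{2,i}=x_i$ almost surely. Such pixels do not affect independence, (i), (iii) or (iv).

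\paragraph{Boundary parameters.} Theorem~\ref{thm:main} also holds at a boundary point $\bth$ of $\Theta$ where $\kappa$ and the second moment of $\y$ are finite. The law of $(\y_1,\y_2)$ there is $e^{\bth^\top(\beta\y_1+\alpha\y_2)-\kappa(\bth)}h_1(d\y_1)h_2(d\y_2)$, which is again a product. Moreover, $r\bth\in\Theta$ for $0\le r<1$. For a real variable $w$ and a variable $g\geq0$ with $\E_{\zero}\,g<\infty$, we have $\E_{\zero}\{ge^{rw}\}\to\E_{\zero}\{ge^{w}\}$ as $r\uparrow1$, by monotone convergence on $\{w>0\}$ and dominated convergence elsewhere. With $g=1$ and $w=\bth^\top\y$, $\beta\bth^\top\y_1$ or $\alpha\bth^\top\y_2$, this extends the normalizing constants in (ii). With $w=\bth^\top\y$, it extends the bound $\E_{r\bth}\|\y_j\|_2^2\le\E_{r\bth}\|\y\|_2^2/\min(\alpha,\beta)$ to $r=1$, and then, taking positive and negative parts, all the identities in (iii). Property (iv) follows as before.

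\end{document}
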